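# Spectral Independence Suffices for Budget-Constrained Active Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Leverage score sampling fits a $d$-dimensional least-squares model from $O(d\log d+d/\varepsilon)$ labels. Its classical analysis needs independent draws, but exact budgets and balance requirements make the draws dependent. Existing guarantees for general dependent designs require $\ell_\infty$-independence. We show that spectral independence, a bound on conditional variances, is enough. Every $K$-spectrally independent design with leverage score marginals succeeds with $O(K(d\log d+d/\varepsilon))$ labels, and this is tight.

The proof rests on a lifting theorem: if all scalar linear statistics of a design satisfy Bernstein's inequality, then sums of rank-one matrices satisfy the lower-tail matrix Chernoff bound. For the upper tail, scalar Bernstein bounds cost an unavoidable extra $\log^2 d$. Scalar Chernoff bounds, and hence entropic independence, cost nothing extra.

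## 1 Introduction

A learner who pays for labels wants two things from a sampling design. Each point should be labeled with a prescribed probability that reflects its importance. The sample as a whole should also meet hard requirements, such as an exact budget or even coverage of the domain. Independent draws meet only the first demand. Dependent designs can meet both, but the usual matrix concentration inequalities do not apply to them.

Suppose, for instance, that a laboratory can afford exactly $m$ runs of a simulator, to which it will fit a linear surrogate. It rounds leverage scores to a sample with a scheme suited to its constraints. It can often certify that every fixed inverse probability weighted (IPW) average concentrates. Regression needs more: the sampled Gram matrix must be well conditioned in all directions at once. A union bound over directions calls for about $d^2$ labels. Shimizu et al. (2024) obtain $d\log d$ when the design is *$\ell_\infty$-independent*, meaning that its influence matrices have bounded absolute row sums. This leaves open whether it is enough to bound their *eigenvalues*, which is the standard condition of *spectral independence*. The two parameters can differ by a factor of order $m$.

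In this paper, we show that it is enough, and we determine the resulting label complexity up to constants. The main step deduces a matrix Chernoff bound for rank-one summands from scalar concentration alone. That step assumes nothing about conditional distributions or the signs of correlations. To our knowledge, no such implication was known.

We first review earlier work and formulate the problem. We then pass from spectral independence to scalar concentration, from there to the smallest eigenvalue, and from there to regression. After that we treat the largest eigenvalue, which behaves differently. Complete proofs are in the Supplementary Material.

## 2 Related Works

The $O(d\log d+d/\varepsilon)$ bound for independent leverage score sampling is classical (see Woodruff, 2014) and follows from the matrix Chernoff inequality (Tropp, 2012). Chen and Price (2019) reach $O(d/\varepsilon)$ with a specially constructed sample and weights. Shimizu et al. (2024) study the question considered here, namely which dependent designs with *prescribed* leverage score marginals retain the classical bound. Their condition covers the pivotal method of Deville and Tillé (1998).

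Scalar Chernoff bounds hold for dependent rounding schemes because of negative correlation (Chekuri et al., 2010). Harvey and Olver (2014) observed that this argument does not seem to extend to matrices, and gave a separate proof for pipage and swap rounding. Matrix bounds were later proved for strongly Rayleigh measures (Kyng and Song, 2018) and under $\ell_\infty$-independence (Kaufman et al., 2022; Adamczak and Kavvadias, 2025). These results allow summands of any rank, but they cover neither spectral independence (Anari et al., 2020) nor entropic independence (Anari et al., 2022). Dikstein and Hopkins (2024) prove scalar Chernoff bounds for related high-dimensional expanders.

Our proofs draw on several known ideas. Proposition 1 is a continuous-time form of the trickle-down argument (Oppenheim, 2018; Anari et al., 2024). Rudelson (1999) treated independent rank-one sums by chaining. The telescoping of squared norms in Proposition 2 is an information-theoretic counterpart of chaining bounds for uniformly convex sets (van Handel, 2018; Talagrand, 2021). We also use Gaussian localization (Eldan, 2013), mutual information bounds and their chained versions (Xu and Raginsky, 2017; Asadi et al., 2018), and Gaussian perturbation of a test direction (Oliveira, 2016; Zhivotovskiy, 2024).

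## 3 Problem Formulation

We know a matrix $\Phi\in\mathbb R^{n\times d}$ of rank $d$ with nonzero rows $\Phi_i$. The labels $b\in\mathbb R^n$ are arbitrary, fixed and hidden. The leverage scores $\tau_i=\Phi_i^\top(\Phi^\top\Phi)^{-1}\Phi_i$ sum to $d$. Given a budget $m\le n$, set $p_i=\min(1,c\tau_i)$, where $c\ge m/d$ is chosen so that $\sum_ip_i=m$. A design is a random vector $X\in\{0,1\}^n$, which we identify with the set of labeled points. We ask for three properties.

1. **Exact Budget:** $\sum_iX_i=m$.
2. **Prescribed Marginals:** $\mathbb EX=p$.
3. **Accuracy:** The IPW least-squares fit
$$\hat w=\arg\min_w\sum_i\frac{X_i}{p_i}(\langle\Phi_i,w\rangle-b_i)^2$$
is unique and satisfies $|\Phi\hat w-b|^2\le(1+\varepsilon)\min_w|\Phi w-b|^2$.

Many designs have the first two properties. The problem is to decide how much dependence the third can tolerate.

### 3.1 Proposed Approach: Lifting Scalar Concentration

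Let $x$ be the direction in which the sampled Gram matrix is least accurate. Since $x$ depends on $X$, scalar concentration does not apply to it directly. It does apply to a noisy description of $x$, at a price equal to the information that the description carries about $X$. Our argument has three parts.

- **Cheap descriptions:** We reveal $x$ scale by scale, withholding whatever already looks like noise.
- **Bounded, unbiased tests:** We split the function $z^2$ into trigonometric pieces, which can be estimated without bias from a noisy value of $z$.
- **A remainder of one sign:** What is left is nonnegative and has small total under $p$, so it cannot lower the smallest eigenvalue by much.

### 3.2 Notations and Assumptions

We write $|\cdot|$ for the Euclidean norm, $I(\cdot\,;\cdot)$ for mutual information, and $C$ for universal constants that may change between lines. Logarithms are natural. A random vector $g$ is *$v$-subgaussian* if $\mathbb Ee^{\langle u,g\rangle}\le e^{v|u|^2/2}$ for all $u$.

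Let $K\ge1$. A design of fixed size is **$K$-spectrally independent** if, whenever $\Pr(S\subseteq X)>0$,
$$\operatorname{Cov}(X\mid S\subseteq X)\preceq K\operatorname{diag}\big(\mathbb E[X\mid S\subseteq X]\big).$$
Equivalently, the influence matrix with entries $\Pr(j\in X\mid S\cup\{i\}\subseteq X)-\Pr(j\in X\mid S\subseteq X)$ has eigenvalues at most $K$. One-sided $\ell_\infty$-independence bounds the absolute row sums of the same matrix, so it is the stronger assumption.

Our two scalar conditions make sense for any random $X\in[0,\infty)^n$ with mean $p$. We call $X$ **$K$-Bernstein** if
$$\log\mathbb Ee^{\langle\theta,X-p\rangle}\le K\sum_ip_i\theta_i^2\qquad\text{whenever }\|\theta\|_\infty\le1/K.$$
We call it **$K$-Chernoff** if
$$\log\mathbb Ee^{\langle\theta,X\rangle}\le\frac1K\sum_ip_i(e^{K\theta_i}-1)\qquad\text{for all }\theta\in\mathbb R^n.$$
The second condition implies the first, since $e^u-1-u\le u^2$ for $|u|\le1$.

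Designs with $\Pr(S\subseteq X)\le\prod_{i\in S}p_i$ and $\Pr(S\cap X=\emptyset)\le\prod_{i\in S}(1-p_i)$ for all $S$ are $2$-Chernoff. To see this, apply Cauchy–Schwarz to the positive and negative parts of $\theta$ and expand the products.

A fixed-size design is *$K$-entropically independent* if $\sum_ip_i'\log(p_i'/p_i)\le K\,\mathrm{KL}(\nu\|\mathrm{law}(X))$ for every law $\nu$ on its support, where $p'$ is the mean of $\nu$. Such a design is $K$-Chernoff by the Gibbs variational principle. This class includes all $(1/K)$-fractionally log-concave measures (Anari et al., 2022).

## 4 Methodology

### 4.1 From Spectral Independence to Scalar Concentration

Spectral independence concerns only variances. Because it holds after every conditioning, however, it survives small exponential tilts, and this controls the moment generating function.

**Proposition 1 (Scalar Concentration).** *Every $K$-spectrally independent design is $10K$-Bernstein.*

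### 4.2 Describing a Random Direction

Observing a unit vector in Gaussian noise of variance $1/s$ costs at most $s/2$ nats. Paying this at each of about $\log d$ scales would lose a logarithm. The next result lets all scales share a single budget.

**Proposition 2 (Multiscale Description).** *Let $x\in\mathbb R^d$ be random with $|x|\le1$. Let $L>0$ and $s_k=16^kL$. There are random variables $W_1,W_2,\dots$, built from $x$ and independent noise and each containing the previous one, with the following properties. Put $r_0=x$, $r_k=x-\mathbb E[x\mid W_k]$ for $k\ge1$, and $\gamma_k=\mathbb E|r_k-r_{k+1}|^2$. Then $r_k$ is $(1/s_k)$-subgaussian for every $k\ge1$, and*
$$\sum_{k\ge0}\gamma_k\le1,\qquad\sum_{k\ge0}\frac{I(x;W_{k+1})}{s_k}\le300 .$$

### 4.3 The Smallest Eigenvalue

Let $X\in[0,\infty)^n$ have mean $p$. Let $a_1,\dots,a_n\in\mathbb R^d$ satisfy $|a_i|^2\le R$ and $\sum_ip_ia_ia_i^\top\preceq\mu\,\mathrm{Id}$. For $\delta\in(0,1)$, put
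$$Z=\sum_i(X_i-p_i)a_ia_i^\top,\qquad L=\log(4d/\delta).$$

**Theorem 1 (Scalar Bernstein Implies the Lower Matrix Chernoff Bound).** *If $X$ is $K$-Bernstein, then with probability at least $1-\delta$,*
$$\lambda_{\max}(-Z)\le C\big(\sqrt{KR\mu L}+KRL\big).$$

Up to the constant, this is the bound for independent sampling with $R$ replaced by $KR$. It does not depend on $n$ or on the smallest marginal.

### 4.4 Active Regression

**Theorem 2 (Label Complexity).** *Let $\varepsilon,\delta\in(0,1)$. Let $X$ be a design with the marginals of Section 3 that is $K$-spectrally independent, or merely $K$-Bernstein. If*
$$m\ge CK\Big(d\log\frac{4d}{\delta}+\frac d{\varepsilon\delta}\Big),$$
*then for every $b$, the accuracy criterion holds with probability at least $1-\delta$.*

The next result shows that Theorem 2 is tight for constant $\delta$ and goes strictly beyond $\ell_\infty$-independence. It also shows that an unconditional variance bound cannot replace its hypothesis.

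**Proposition 3 (Sharpness and Separation).**

1. *There is $c_0>0$ such that the following holds for all large $d$, all integers $K\ge1$ and all $\varepsilon\in(0,1)$. If $K$ divides $m$ and $m\le c_0K(d\log d+d/\varepsilon)$, then on some instance a $K$-spectrally independent design with the prescribed marginals fails the accuracy criterion with probability at least $1/2$.*
2. *For every $m\ge2$, some $2$-spectrally independent design of size $m$ has $\ell_\infty$-independence parameter at least $m-1$.*
3. *For every $d\ge2$, on some instance a design with the prescribed marginals, $m=(d-1)^2$ and $\operatorname{Cov}(X)\preceq\operatorname{diag}(p)$ always fails the accuracy criterion.*

## 5 The Largest Eigenvalue

Regression needs only the lower tail, whereas subspace embeddings and covariance estimation need both. For the upper tail, the two scalar conditions give different answers. We keep the notation of Section 4.3.

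**Theorem 3 (Upper Tail).** *Each bound below holds with probability at least $1-\delta$.*

1. *If $X$ is $K$-Chernoff, then $\lambda_{\max}(Z)\le C\big(\sqrt{KR\mu L}+KRL\big)$.*
2. *If $X$ is $K$-Bernstein, then $\lambda_{\max}(Z)\le C\big(\sqrt{KR\mu L}+KRL+KR\log^2(2d)\big)$.*

In particular, entropic independence implies the two-sided matrix Chernoff bound for rank-one summands. The extra term in part 2 is necessary. Bernstein's inequality lets a design hide a contribution of order $\log d$ at each of about $\log d$ scales.

**Proposition 4 (The Squared Logarithm Is Necessary).** *For all large $d$, there are a $4$-Bernstein vector $X$ with nonnegative integer entries and vectors $a_i\in\mathbb R^d$ with $R=1$ and $\mu=2$ such that $\mathbb E\lambda_{\max}(Z)\ge(\log d)^2/C$.*

## 6 Discussion

To certify a dependent design for active regression, it suffices to bound its conditional variances or to prove Bernstein's inequality for its scalar statistics. Two questions remain. We treat only rank-one summands, and we do not know whether spectral independence gives the same bounds in arbitrary rank. Also, Proposition 4 concerns Bernstein vectors, so the extra term in Theorem 3 might be removable for spectrally independent designs. Neither question affects Theorem 2.

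## References

- R. Adamczak and I. Kavvadias. Matrix concentration inequalities for dependent binary random variables. arXiv:2504.08138, 2025.
- N. Anari, K. Liu, and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. *FOCS*, 2020.
- N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. *STOC*, 2022.
- N. Anari, F. Koehler, and T.-D. Vuong. Trickle-down in localization schemes and applications. *STOC*, 2024.
- A. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.
- C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.
- X. Chen and E. Price. Active regression via linear-sample sparsification. *COLT*, 2019.
- J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 1998.
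- Y. Dikstein and M. Hopkins. Chernoff bounds and reverse hypercontractivity on HDX. *FOCS*, 2024.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.
- N. Harvey and N. Olver. Pipage rounding, pessimistic estimators and matrix concentration. *SODA*, 2014.
- T. Kaufman, R. Kyng, and F. Soldà. Scalar and matrix Chernoff bounds from $\ell_\infty$-independence. *SODA*, 2022.
- R. Kyng and Z. Song. A matrix Chernoff bound for strongly Rayleigh distributions and spectral sparsifiers from a few random spanning trees. *FOCS*, 2018.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 2016.
- I. Oppenheim. Local spectral expansion approach to high dimensional expanders, part I. *Discrete Comput. Geom.*, 2018.
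- M. Rudelson. Almost orthogonal submatrices of an orthogonal matrix. *Israel J. Math.*, 1999.
- A. Shimizu, X. Cheng, C. Musco, and J. Weare. Improved active learning via dependent leverage score sampling. *ICLR*, 2024.
- M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, 2021.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- R. van Handel. Chaining, interpolation, and convexity. *J. Eur. Math. Soc.*, 2018.
- D. Woodruff. Sketching as a tool for numerical linear algebra. *Found. Trends Theor. Comput. Sci.*, 2014.
- A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.
- N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. *Electron. J. Probab.*, 2024.

# Supplementary Material

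## A Proof of Proposition 1

### Step 1: Generating Polynomials

For each $S$ with $\Pr(S\subseteq X)>0$ and each $y\in[0,\infty)^n$, define
$$G_S(y)=\mathbb E\Big[\mathbf 1\{S\subseteq X\}\prod_{i\notin S}(1+y_iX_i)\Big]>0 .$$
Let $J_S=\{i\notin S:\Pr(S\cup\{i\}\subseteq X)>0\}$. Then $\partial_iG_S=G_{S\cup\{i\}}$ for $i\in J_S$, and $\partial_iG_S=0$ otherwise. Put $u^S=\nabla\log G_S$ and $H^S=\nabla^2\log G_S$.

Fix $w\in[0,1]^n$ and let $\kappa(t)=K/(1-2Kt)$, so that $\kappa'=2\kappa^2$. For $v\in\mathbb R^n$, let $\beta_S=\partial_vG_S/G_S$. Evaluating at $y=tw$, define
$$Q_S(t,v)=G_S\,v^\top\big(H^S-\kappa\operatorname{diag}u^S\big)v=\partial_v^2G_S-\beta_S^2G_S-\kappa\sum_jv_j^2\,\partial_jG_S .$$
This quadratic form involves only the coordinates in $J_S$. Differentiating in $t$ gives
$$\partial_tQ_S=\sum_{i\in J_S}w_i\Big[Q_{S\cup\{i\}}+G_{S\cup\{i\}}(\beta_{S\cup\{i\}}-\beta_S)^2\Big]-\kappa'\sum_{i\in J_S}v_i^2G_{S\cup\{i\}} .\tag{1}$$

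### Step 2: A Maximum Principle

At $t=0$, on the coordinates $J_S$, we have
$$H^S=\operatorname{Cov}(X\mid S\subseteq X)-\operatorname{diag}u^S\preceq(K-1)\operatorname{diag}u^S.$$
So every $Q_S(0,\cdot)$ is negative definite on $\mathbb R^{J_S}$. We claim that this remains true for $t\le1/(4K)$.

Otherwise there is a first time $t>0$ at which $Q_S(t,v)=0$ for some $S$ and some nonzero $v\in\mathbb R^{J_S}$. Then $\partial_tQ_S(t,v)\ge0$. At that time all the forms are negative semidefinite, so $H^Sv=\kappa\operatorname{diag}(u^S)v$. We also have
$$(H^Sv)_i=\partial_i\beta_S=u^S_i(\beta_{S\cup\{i\}}-\beta_S).$$
Hence $\beta_{S\cup\{i\}}-\beta_S=\kappa v_i$ for $i\in J_S$. Now (1) gives
$$\partial_tQ_S\le(\kappa^2-\kappa')\sum_{i\in J_S}v_i^2G_{S\cup\{i\}}<0,$$
a contradiction. Since $w$ was arbitrary, $H^\emptyset\preceq2K\operatorname{diag}u^\emptyset$ on $[0,1/(4K)]^n$.

### Step 3: Exponential Moments

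Let $F(\theta)=\log\mathbb Ee^{\langle\theta,X\rangle}=\log G_\emptyset(e^\theta-1)$ and $N=\operatorname{diag}(e^\theta)$. For $\theta\in[0,1/(5K)]^n$ we have $e^{\theta_i}-1\le1/(4K)$, and therefore
$$\nabla^2F=NH^\emptyset N+\operatorname{diag}\nabla F\preceq4K\operatorname{diag}\nabla F .$$
The design has fixed size, so $\nabla F$ and $\nabla^2F$ are unchanged when a constant is added to all coordinates of $\theta$. The inequality thus holds whenever $\|\theta\|_\infty\le1/K'$, where $K'=10K$.

It follows that $z\mapsto F((\log z)/K')$ is concave on $[1/e,e]^n$. Its tangent plane at $z=\mathbf 1$ gives
$$F(\theta)\le\frac1{K'}\sum_ip_i(e^{K'\theta_i}-1)\le\langle\theta,p\rangle+K'\sum_ip_i\theta_i^2.\qquad\blacksquare$$

## B Proof of Proposition 2

We use the Gaussian channel bound. If $\zeta\sim\mathcal N(0,\mathrm{Id}/s)$ is independent of $(X,W,v)$, then
$$I(X;v+\zeta\mid W)\le\tfrac s2\,\mathbb E|v|^2.\tag{2}$$
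This follows by comparing the law of $v+\zeta$ given $(X,W,v)$ with the law of $\zeta$. We also use that a conditional expectation of a $v$-subgaussian vector is $v$-subgaussian, by Jensen's inequality.

### Step 1: Construction

Let $W_0$ be constant, and suppose $W_k$ has been built. The $(1/s_{k+2})$-subgaussian vectors that are functions of $(x,W_k)$ form a nonempty convex subset of $L^2$. This set is closed, by Fatou's lemma. Let $g_k$ be its nearest point to $r_k$. With fresh noise $\zeta_k\sim\mathcal N(0,\mathrm{Id}/s_{k+2})$, set
$$W_{k+1}=(W_k,\ r_k-g_k+\zeta_k).$$
The increments $r_k-r_{k+1}$ are orthogonal in $L^2$, so $\sum_k\gamma_k\le\mathbb E|x|^2\le1$.

### Step 2: The Residuals

The vector $x-(g_k-\zeta_k)$ is a function of $W_{k+1}$. Hence
$$r_{k+1}=(g_k-\zeta_k)-\mathbb E[g_k-\zeta_k\mid W_{k+1}].$$
Both terms are $(2/s_{k+2})$-subgaussian. By Cauchy–Schwarz their difference is $(8/s_{k+2})$-subgaussian, and $8/s_{k+2}\le1/s_{k+1}$.

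### Step 3: The Information Cost

By Step 2, the vector $\mathbb E[r_{k+2}\mid x,W_k]$ belongs to the set from which $g_k$ was chosen. Therefore
$$\mathbb E|r_k-g_k|^2\le\mathbb E\big|\mathbb E[r_k-r_{k+2}\mid x,W_k]\big|^2\le\gamma_k+\gamma_{k+1}.$$
The chain rule and (2) give $I(x;W_{k+1})\le128\sum_{j\le k}s_j(\gamma_j+\gamma_{j+1})$. Dividing by $s_k$ and summing over $k$ yields at most $128\cdot\frac{16}{15}\cdot2<300$. $\blacksquare$

## C Proof of Theorem 1

Replacing $X$ by $X/K$ and $a_i$ by $a_i/\sqrt R$ reduces the problem to $K=R=1$. We discard zero vectors. Note that $\sum_ip_i|a_i|^2\le\mu d$. Define
$$\Lambda=8(\sqrt{\mu L}+L),\qquad D=\log\big(2d(1+\mu)\big),\qquad s_k=16^kL,\qquad T_k^2=\Lambda/s_k .$$
Then $8D\le\Lambda$, $\ \mu L/\Lambda\le\Lambda$, $\ T_0\ge1$ and $L\sum_{k\ge0}T_k^2\le2\Lambda$.

### Step 1: Conditioning on a Large Deviation

Fix a sign $\sigma$, and suppose that the event $\{\lambda_{\max}(\sigma Z)>t\}$ has probability greater than $\delta$. We must bound $t$. From now on, probabilities, expectations and informations refer to the law conditioned on this event, while $p$ remains the original mean.

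Let $W$ be any random variable, and let $\|\theta(W)\|_\infty\le1$. Apply the Donsker–Varadhan inequality conditionally on $W$, with the original law of $X$ as the reference measure. Conditioning on the event costs relative entropy at most $\log(1/\delta)\le L$, so
$$\mathbb E\langle\theta(W),X-p\rangle\le I(X;W)+L+\mathbb E\sum_ip_i\theta_i(W)^2 .\tag{3}$$

Let $x=x(X)$ be a unit top eigenvector of $\sigma Z$. Apply Proposition 2 to it, with noise independent of $X$. Write
$$I_k=I(X;W_k)=I(x;W_k),\qquad z_{k,i}=\langle a_i,r_k\rangle,\qquad\Delta_{k,i}=z_{k,i}-z_{k+1,i}.$$
The vector $\Delta_k$ is a function of $W_{k+1}$. We apply scalar functions to vectors coordinatewise, so that
$$t<\sigma\,\mathbb E\langle z_0^2,X-p\rangle.\tag{4}$$
Since $\mathbb E|r_k|^2\le\min(1,d/s_k)$ for $k\ge1$, we also have
$$\sum_{k\ge0}T_k^2(I_{k+1}+L)\le C\Lambda,\qquad\sum_{k\ge1}\mathbb E|r_k|^2\le C\log(2d).\tag{5}$$

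### Step 2: Moment Bounds

Let $M_{k,i}=\max(|z_{k,i}|,|z_{k+1,i}|)$ and $\tilde\gamma_k=\gamma_k+16^{-k}$, so that $\sum_k\tilde\gamma_k\le3$. We claim that
$$\sum_ip_i\mathbb E\Delta_{k,i}^2\le\mu\gamma_k,\qquad\sum_ip_i\mathbb E[\Delta_{k,i}^2M_{k,i}^2]\le C\mu16^{-k}\tilde\gamma_k .\tag{6}$$
The first bound follows from $\sum_ip_ia_ia_i^\top\preceq\mu\,\mathrm{Id}$. For the second, use
$$\Delta_{k,i}^2M_{k,i}^2\le4\cdot16^{-k}\Delta_{k,i}^2+4M_{k,i}^4\mathbf 1\{M_{k,i}>2\cdot4^{-k}\}.$$
The variable $z_{0,i}$ never exceeds the threshold, since $|z_{0,i}|\le1$. Any other $z\in\{z_{k,i},z_{k+1,i}\}$ is $(|a_i|^2/s_k)$-subgaussian, so
$$\mathbb E\big[z^4\mathbf 1\{|z|>2\cdot4^{-k}\}\big]\le(\mathbb Ez^8)^{1/2}(2e^{-2L})^{1/2}\le C|a_i|^416^{-2k}/d .$$
Summing against $p_i$ proves (6).

### Step 3: Splitting the Square

Let
$$\varphi_k(z)=2T_k^2\big(1-\cos(z/T_k)\big)=4T_k^2\sin^2\big(z/(2T_k)\big).$$
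The inequality $|\sin4u|\le4|\sin u|$, Taylor's theorem, and the product formula for a difference of cosines give, respectively,
$$0\le\varphi_{k+1}(z)\le\varphi_k(z)\le\min(z^2,4T_k^2),\qquad z^2-\varphi_k(z)\le\frac{z^4}{T_k^2},\qquad|\varphi_k(u)-\varphi_k(v)|\le|u^2-v^2| .$$
By telescoping, $z_0^2=\sum_{k\ge0}f_k+\rho$, where
$$f_k=\varphi_k(z_k)-\varphi_k(z_{k+1}),\qquad\rho=z_0^2-\varphi_0(z_0)+\sum_{k\ge1}(\varphi_{k-1}-\varphi_k)(z_k).$$
Both series converge uniformly. With $h_k(z)=\min(z^4/T_k^2,T_k^2)$, the bounds above and $|z_{0,i}|\le T_0$ give
$$0\le\rho\le64\sum_{k\ge0}h_k(z_k).$$

For $k\ge1$, let $B_k=\{i:|z_{k,i}|>T_k\}$. Since $h_k=h_{k+1}/16$ on $[-T_{k+1},T_{k+1}]$, and $h_k\le16T_{k+1}^2$ everywhere,
$$h_k(z_k)\le8h_k(\Delta_k)+8h_k(z_{k+1})\le8h_k(\Delta_k)+\tfrac12h_{k+1}(z_{k+1})+128\,T_{k+1}^2\mathbf 1_{B_{k+1}}.$$
Sum over $k$ and absorb the middle term into the left side. This yields, coordinatewise,
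$$0\le\rho\le C\sum_{k\ge0}h_k(\Delta_k)+C\sum_{k\ge1}T_k^2\mathbf 1_{B_k}.\tag{7}$$

### Step 4: The Main Terms

Fix $k$. Let $g$ be a fresh standard Gaussian vector, and put $U=r_{k+1}+4^{-k}g$. Define
$$\hat f_i=e^{|a_i|^2L/(2\Lambda)}\Big[\varphi_k\big(\Delta_{k,i}+\langle a_i,U\rangle\big)-\varphi_k\big(\langle a_i,U\rangle\big)\Big].$$
This is a function of $(W_{k+1},U)$. Averaging over $g$ multiplies each cosine by $e^{-|a_i|^2L/(2\Lambda)}$, so $\mathbb E_g\hat f=f_k$.

The prefactor is at most $2$. Hence $|\hat f_i|\le8T_k^2$ and
$$|\hat f_i|\le4|\Delta_{k,i}|\big(M_{k,i}+4^{-k}|\langle a_i,g\rangle|\big).$$
By (6), $\sum_ip_i\mathbb E\hat f_i^2\le C\mu16^{-k}\tilde\gamma_k$. By (2), $I(X;W_{k+1},U)\le I_{k+1}+16^k\,\mathbb E|r_{k+1}|^2/2$. Applying (3) with $\theta=\pm\hat f/(8T_k^2)$ gives
$$|\mathbb E\langle f_k,X-p\rangle|\le8T_k^2(I_{k+1}+L)+\frac{4\Lambda}L\mathbb E|r_{k+1}|^2+C\frac{\mu L}\Lambda\tilde\gamma_k .$$
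Summing over $k$ with (5), we obtain
$$\sum_{k\ge0}|\mathbb E\langle f_k,X-p\rangle|\le C\Lambda .\tag{8}$$

### Step 5: The Remainder

Since $\Delta_{k,i}^4\le4\Delta_{k,i}^2M_{k,i}^2$, the bound (6) gives
$$\sum_{k\ge0}\mathbb E\langle h_k(\Delta_k),p\rangle\le C\frac{\mu L}{\Lambda}\sum_{k\ge0}\tilde\gamma_k\le C\Lambda .\tag{9}$$
For $u\ge1$ and $0<|a|\le1$ we have $e^{-u/|a|^2}\le|a|^2e^{-u}$. The subgaussian tail bound therefore gives
$$\Pr(i\in B_k)\le2e^{-\Lambda/(2|a_i|^2)}\le2|a_i|^2e^{-\Lambda/2}.$$
Thus $\mathbb E\langle\mathbf 1_{B_k},p\rangle\le2\mu d\,e^{-4D}\le1$. Together with (7) and (9), this shows that $\mathbb E\langle\rho,p\rangle\le C\Lambda$.

### Conclusion

Take $\sigma=-1$. Since $\langle\rho,X\rangle\ge0$, the bounds (4) and (8) give
$$t<\sum_{k\ge0}|\mathbb E\langle f_k,X-p\rangle|+\mathbb E\langle\rho,p\rangle\le C\Lambda.\qquad\blacksquare$$

## D Proof of Theorem 3

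Steps 1–5 of Appendix C hold for either sign, and under either hypothesis. Take $\sigma=1$. By (4) and (8), $t<C\Lambda+\mathbb E\langle\rho,X\rangle$.

### Step 1: Reduction to the Sets $B_k$

Apply (3) with $W=W_{k+1}$ and $\theta=h_k(\Delta_k)/T_k^2\in[0,1]^n$. Since $\theta_i^2\le\theta_i$,
$$\mathbb E\langle h_k(\Delta_k),X\rangle\le T_k^2(I_{k+1}+L)+2\,\mathbb E\langle h_k(\Delta_k),p\rangle .$$
By (5), (7) and (9), it follows that
$$t<C\Lambda+C\sum_{k\ge1}T_k^2\,\mathbb E\langle\mathbf 1_{B_k},X\rangle.\tag{10}$$

### Step 2: A Noisy Version of $B_k$

With a fresh standard Gaussian vector $g$, let
$$V=r_k+\frac{T_k}{\sqrt{8D}}\,g,\qquad\hat B=\{i:|\langle a_i,V\rangle|>T_k\}.$$
By the symmetry of $g$, each $i\in B_k$ lies in $\hat B$ with probability at least $1/2$ given $(X,r_k)$. So $\mathbb E\langle\mathbf 1_{B_k},X\rangle\le2\,\mathbb E\langle\mathbf 1_{\hat B},X\rangle$.

Because $1/s_k\le T_k^2/(8D)$, the vector $V$ is $(T_k^2/(4D))$-subgaussian. As in Step 5 of Appendix C, $\Pr(i\in\hat B)\le2|a_i|^2e^{-2D}$. Together with (2), this gives
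$$\mathbb E\langle\mathbf 1_{\hat B},p\rangle\le e^{-D},\qquad I(X;V)\le4D\,\mathbb E|r_k|^2/T_k^2 .$$

### Step 3: The Chernoff Case

Under the Chernoff condition, the argument for (3) gives, for every bounded $\theta(V)$,
$$\mathbb E\langle\theta(V),X\rangle\le I(X;V)+L+\mathbb E\sum_ip_i(e^{\theta_i(V)}-1).$$
Taking $\theta=D\mathbf 1_{\hat B}$, we find
$$T_k^2\,\mathbb E\langle\mathbf 1_{\hat B},X\rangle\le4\,\mathbb E|r_k|^2+T_k^2(L+1)/D.$$
Since $D\ge\log2$, the bounds (5) and (10) give $t<C\Lambda$. This proves part 1.

### Step 4: The Bernstein Case

Apply (3) with $\theta=\mathbf 1_{\hat B}$ instead:
$$T_k^2\,\mathbb E\langle\mathbf 1_{\hat B},X\rangle\le4D\,\mathbb E|r_k|^2+T_k^2(L+2).$$
With $\ell=\log(2d)$, this gives $t<C\Lambda+CD\ell$. Finally,
$$D\le\ell+\log(1+\ell)+\log(1+\mu/\ell)\le2\ell+\sqrt{\mu/\ell},$$
so $D\ell\le2\ell^2+\sqrt{\mu L}$. This proves part 2. $\blacksquare$

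## E Proof of Theorem 2

By Proposition 1, we may assume that $X$ is $K$-Bernstein. After a change of basis, $\Phi^\top\Phi=\mathrm{Id}$ and $|\Phi_i|^2=\tau_i$. If $p_i=1$, then $X_i=1$ almost surely. Put $a_i=0$ for these rows and $a_i=\Phi_i/\sqrt{p_i}$ for the others. Then
$$\hat G:=\sum_i\frac{X_i}{p_i}\Phi_i\Phi_i^\top=\mathrm{Id}+Z .$$
Theorem 1 applies with $R=d/m$ and $\mu=1$. It gives $\hat G\succeq\mathrm{Id}/2$ with probability at least $1-\delta/2$.

Let $w^*$ be the exact least-squares solution and $\eta=b-\Phi w^*$. Then $\sum_i\eta_i\Phi_i=0$. On the event above, $\hat w$ is unique and
$$\hat w-w^*=\hat G^{-1}\xi,\qquad\xi=\sum_{i:\,p_i<1}(X_i-p_i)\frac{\eta_i\Phi_i}{p_i}.$$
Expanding the Bernstein condition at $\theta=0$ gives $\operatorname{Cov}(X)\preceq2K\operatorname{diag}(p)$. Hence
$$\mathbb E|\xi|^2\le2K\sum_{i:\,p_i<1}\frac{\eta_i^2\tau_i}{p_i}\le\frac{2Kd}m|\eta|^2 .$$
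By Markov's inequality, $|\xi|^2\le\varepsilon|\eta|^2/4$ with probability at least $1-\delta/2$. When both events occur,
$$|\Phi\hat w-b|^2=|\eta|^2+|\hat w-w^*|^2\le(1+\varepsilon)|\eta|^2.\qquad\blacksquare$$

## F Proof of Proposition 3

We use the elementary fact that a simple random sample with marginals $\pi$ has covariance at most $\pi\,\mathrm{Id}$.

**Part 1.** For each $j\le d$, take $N$ blocks, each consisting of $K$ copies of the row $e_j$. Give label $+1$ to half of these blocks and $-1$ to the rest. Draw a simple random sample of $s=m/K$ blocks. The marginals are uniform, as prescribed.

After conditioning on any selected rows, the unpinned blocks again form a simple random sample. Cauchy–Schwarz within each block then shows that the design is $K$-spectrally independent.

As $N\to\infty$, the sampled blocks converge in law to $s$ independent uniform coordinates with independent uniform signs. It suffices to show that the failure probability in this limit tends to $1$ as $d\to\infty$, uniformly in $s$ and $\varepsilon$. Take $c_0=1/400$, so that $s\le(d\log d)/200$ or $s\le d/(200\varepsilon)$.

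In the first case, the coupon collector bound shows that some coordinate is missed with probability tending to $1$. Then $\hat w$ is not unique.

In the second case, condition on the number $n_j$ of sampled blocks for each coordinate. We may assume that all $n_j\ge1$. The relative excess error is $d^{-1}\sum_j\hat w_j^2$, where $\hat w_j$ is an average of $n_j$ signs. At least $d/2$ coordinates have $n_j\le2s/d$. By the Paley–Zygmund inequality, each of them independently has $\hat w_j^2\ge d/(4s)$ with probability at least $1/12$. With probability tending to $1$, at least $d/25$ of them do. The relative excess error is then at least $d/(100s)>\varepsilon$.

**Part 2.** Put independent uniform signs on the edges of the complete graph on $m$ vertices. The ground set consists of the pairs $(i,y)$ with $i\le m$ and $y\in\{\pm1\}^{m-1}$. For each vertex $i$, select the pair that lists its incident signs.

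Conditioning on selected pairs fixes some signs and leaves the others independent. A linear statistic has the form $\sum_iF_i$, where $F_i$ depends only on the edges at $i$. Each nonconstant Fourier character occurs in at most two of the $F_i$. Hence $\operatorname{Var}\sum_iF_i\le2\sum_i\mathbb EF_i^2$ under every conditioning, which is $2$-spectral independence.

On the other hand, conditioning on one pair fixes one sign at each of the other $m-1$ vertices. This changes the marginals at each such vertex by $1$ in $\ell_1$ norm.

**Part 3.** Take $d$ copies of each row $e_1,\dots,e_d$. Skip one uniformly random group, and draw independent simple random samples of $d-1$ rows from the other groups. The marginals are uniform, and one coordinate is always missed.

For $v\in\mathbb R^n$, let $\bar v$ be the vector of group averages. The expected variance of $\langle v,X\rangle$ given the skipped group is at most $\sum_ip_i(v_i-\bar v_i)^2$. The variance of its conditional mean is at most $\sum_ip_i\bar v_i^2$. These add up to $\sum_ip_iv_i^2$. $\blacksquare$

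## G Proof of Proposition 4

### Step 1: Construction

Index the coordinates by $\omega\in\{\pm1\}^d$, and let $a_\omega=\omega/\sqrt d$. Let $P$ be the uniform law on $\{\pm1\}^d$, and let $P_{\xi,\tau}$ be the product law with mean $\tau\xi$. Set
$$J=\lfloor(\log d)/20\rfloor,\qquad N_k=\frac{4^k\log d}{400}\quad(1\le k\le J),\qquad N=\sum_kN_k.$$
For large $d$, we have $N\le d^{1/6}/2$.

Draw $\xi\sim P$. Given $\xi$, let the $X_\omega$ be independent Poisson variables with means $d\cdot P(\omega)+\sum_kN_kP_{\xi,2^{-k}}(\omega)$. Then $p=(d+N)P$, so we may take $R=1$ and $\mu=2$. Testing in the direction $\xi/\sqrt d$ gives
$$\mathbb E\lambda_{\max}(Z)\ge\sum_kN_k4^{-k}-2=\frac{J\log d}{400}-2 .$$

### Step 2: The Moment Generating Function

Let $\|\theta\|_\infty\le1/4$, and put $f=e^\theta-\mathbb E_Pe^\theta$ and $u=\mathbb E_Pf^2$. Then $|f|\le1$ and $u\le2\,\mathbb E_P\theta^2$. Let $\mathcal T_\tau f(\xi)=\mathbb E_{P_{\xi,\tau}}f$ and $F=\sum_kN_k\mathcal T_{2^{-k}}f$. The Poisson moment generating function gives
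$$\log\mathbb Ee^{\langle\theta,X-p\rangle}=\sum_\omega p_\omega(e^{\theta_\omega}-1-\theta_\omega)+\log\mathbb E_Pe^F .$$
It suffices to prove that $\log\mathbb E_Pe^F\le ud$. The right side is then at most $3\sum_\omega p_\omega\theta_\omega^2$, so $X$ is $4$-Bernstein.

### Step 3: Moments of $F$

If $u>d^{-1/2}$, then $|F|\le N\le ud$, and we are done. So assume $0<u\le d^{-1/2}$, and let $\ell=\log(1/u)\ge(\log d)/2$. We have $\mathbb E_PF=0$ and $\mathbb E_PF^2\le N^2u$.

For $j\ge3$ we use hypercontractivity (O'Donnell, 2014), which states that $\|\mathcal T_\tau f\|_j\le\|f\|_r$ whenever $r\ge1+(j-1)\tau^2$. Take $\tau=2^{-k}$ and $r=2+j4^{-k}$, and note that $\|f\|_r\le u^{1/r}$. There are two cases.

- If $4^k>j$, then $u^{1/r}\le u^{1/3}$.
- If $4^k\le j$, then $u^{1/r}\le e^{-\ell4^k/(3j)}\le u^{1/j}e^{-\ell4^k/(12j)}$, because $k\ge1$.

Comparison with an integral gives $\sum_{k\ge1}4^ke^{-\beta4^k}\le4/(3\beta)$ for $\beta>0$. Therefore
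$$\|F\|_j\le Nu^{1/3}+0.08\,j\,u^{1/j}.$$
Since $2Nu^{1/3}\le1$,
$$\mathbb E_P|F|^j\le(2Nu^{1/3})^j+(0.16j)^ju\le u\sqrt d+(0.16e)^j\,j!\,u .$$
As $0.16e<1/2$, summing the exponential series yields
$$\mathbb E_Pe^F-1\le\big(N^2/2+\sqrt d+1\big)u\le ud.\qquad\blacksquare$$
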